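# Minimax Rules Under Zero-One Loss from a Chain of Two-Point Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Kamberova and Mintz on estimating a location parameter in $[-d,d]$ under zero-one loss with error-tolerance $e$. As in that theorem, $d/e$ is an integer greater than one, and the noise density has convex support and is $2e$-MLR. A monotone piecewise-linear rule is constructed by solving one equation in one unknown. An arbitrary competitor is compared with this rule by a Neyman–Pearson inequality at each pair of neighboring points of a grid. Adding the inequalities shows that the rule is Bayes. Chaining them shows that any rule with no larger maximum risk has the same risk function, so the rule is minimax and admissible. The strict $2e$-MLR condition, previously assumed for admissibility, is not needed.

*AMS subject classifications:* 62C20, 62C15, 62C10, 62F25, 62F30. *Key words and phrases:* minimax, restricted location parameter, zero-one loss, MLR, two-point test.

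## 1 Introduction

A location parameter $\theta$, known to lie in a bounded interval, is to be estimated from one observation $Z=\theta+V$. An estimate succeeds if it falls within a prescribed distance $e$ of $\theta$. A rule that minimizes the largest probability of failure is the center of a best confidence interval of length $2e$.

**Definition 1.1 (The problem $\mathbf P(F,d,L_e)$):** Let $d>e>0$, $\Omega=[-d,d]$, and $\mathcal A=[-d+e,\,d-e]$. The noise $V$ has CDF $F$ and density $f$. The support $\{f>0\}$ is an interval, with possibly infinite endpoints $\alpha<\beta$. A rule is a Borel function $\delta:\mathbb R\to\mathcal A$. The loss $L_e$ is one if the error exceeds $e$ in absolute value, and zero otherwise. Thus the risk is $R=R^-+R^+$, where
$$
R^-(\delta,\theta)=P_\theta[\delta(Z)<\theta-e],\qquad R^+(\delta,\theta)=P_\theta[\delta(Z)>\theta+e].
$$

Nothing is lost by confining actions to $\mathcal A$, since moving an action to the nearest point of $\mathcal A$ never increases the loss. We write $F^{-1}:[0,1]\to[\alpha,\beta]$ for the continuous increasing inverse of $F$.

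**Definition 1.2 (The $2e$-MLR condition):** $F$ is *$2e$-MLR* if $f(x+2e)/f(x)$ is nonincreasing in $x$. To allow for zeros of $f$, this is understood as
$$
f(x+2e)f(y)\ \ge\ f(y+2e)f(x),\qquad x<y. \tag{1.1}
$$
$F$ is *strictly* $2e$-MLR if the ratio is defined and strictly decreasing on all of $\mathbb R$.

Zeytinoglu and Mintz (1984) solved $\mathbf P(F,d,L_e)$ for symmetric unimodal densities with monotone likelihood ratio (MLR). Kamberova and Mintz (1999, Theorem 2.1) extended the solution to $2e$-MLR densities, with admissibility in the strict case. Their plan is to construct a rule whose risk is constant off a finite set, to obtain a prior from a nonlinear system, and to verify that the rule is Bayes for that prior. Minimaxity is then deduced from the Bayes property. They outline this argument and refer to Kamberova (1992) and Kamberova and Mintz (1998) for details. Our comparisons are with the outline; we have not consulted the detailed versions.

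Several of our ingredients are borrowed.

- The family of rules and its risk function come from the papers just cited. Our weights (2.8) are an instance of the recursion for priors in Procedure 2.1 of Kamberova and Mintz (1999).
- The recursion (2.7) is a location-parameter form of the Push algorithm of Lorden and Asparouhov. See Bartroff and Chakraborty (2025), who prove by induction that Push is optimal among nondecreasing grid-valued intervals. The same type of map is iterated in the group privacy bound of Dong, Roth and Su (2022).
- The sign argument in (2.9) is that of Neyman and Pearson (1933). Tests between parameter values $2e$ apart were used for fixed-length intervals by Huber (1968), and were averaged over a shift by Chazan, Zakai and Ziv (1975).

Our contribution is to derive all the optimality properties in the theorem from the one inequality (2.9). Minimaxity and admissibility follow together from a single line, (2.11), and neither requires strictness. No posterior loss is minimized, and no result of the papers above is assumed.

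Section 2 states and proves the theorem. Section 3 treats uniqueness and non-integer $d/e$. Section 4 summarizes the simplifications.

## 2 Monotone Minimax Rules

In this section $d=Ne$, where $N\ge2$ is an integer. Put $t_j=-d+2je$ for $0\le j\le N$, so that $\mathcal A=[t_1-e,\,t_{N-1}+e]$.

**Definition 2.1 (The family $\Delta^N$):** For real numbers $a_1\le\dots\le a_{N-1}$, let
$$
\delta_a(z)=-d+e+\sum_{j=1}^{N-1}\min\{2e,\ (z-a_j-t_j+e)^+\}. \tag{2.1}
$$
The set of these rules is $\Delta^N$. By convention, $a_0=-\infty$ and $a_N=+\infty$.

The rule $\delta_a$ is continuous and nondecreasing. It equals $z-a_j$ when $|z-a_j-t_j|\le e$, and is constant between and beyond these $N-1$ ramps. Hence $\Delta^N$ is the family $\Delta^{d/e}$ of Kamberova and Mintz (1999), with the parameters renumbered from left to right.

**Definition 2.2 (Partition of $\Omega$):** Let $\Omega_0=\{t_1,\dots,t_{N-1}\}$ and $\Omega_1=\Omega\setminus\Omega_0$. The components of $\Omega_1$, from left to right, are the cells $I_1,\dots,I_N$.

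We need two elementary facts about risks.

**Observation 2.1** For every rule, $R^-$ vanishes on $[t_0,t_1]$ and $R^+$ vanishes on $[t_{N-1},t_N]$. Moreover, $R^+$ is right-continuous in $\theta$ and $R^-$ is left-continuous.

*Proof.* The first statement holds because the rule takes values in $\mathcal A$. As $\theta'\downarrow\theta$, the sets $\{\delta>\theta'+e\}$ increase to $\{\delta>\theta+e\}$. Also $P_{\theta'}\to P_\theta$ in total variation, since translation is continuous in $L^1$. This gives right-continuity of $R^+$. The argument for $R^-$ is symmetric. ∎

**Observation 2.2** For $\delta_a\in\Delta^N$,
$$
R(\delta_a,\theta)=F(a_{j-1}-e)+1-F(a_j+e),\qquad \theta\in I_j. \tag{2.2}
$$
The risk at a point $t_j\in\Omega_0$ is at most the risk on $I_j$.

*Proof.* From the shape of $\delta_a$, for $1\le j\le N$,
$$
\begin{aligned}
\delta_a(z)>\theta+e&\iff z>\theta+e+a_j, &&\theta\in[t_{j-1},t_j),\\
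\delta_a(z)<\theta-e&\iff z<\theta-e+a_{j-1}, &&\theta\in(t_{j-1},t_j].
\end{aligned} \tag{2.3}
$$
With $R^-(\delta_a,-d)=R^+(\delta_a,d)=0$, this gives (2.2). At $t_j\in\Omega_0$ it gives the same expression with $a_j$ replaced by $a_{j+1}\ge a_j$. ∎

**Theorem 2.1** Consider $\mathbf P(F,d,L_e)$, where $d=Ne$ for an integer $N\ge2$, and $F$ is $2e$-MLR.

(i) There is exactly one number $c^*$ for which the risk equation
$$
R(\delta^*,\theta)=c^*\qquad\forall\,\theta\in\Omega_1 \tag{2.4}
$$
has a solution $\delta^*\in\Delta^N$. The solution is unique if $c^*>0$. Moreover,
$$
\frac{F^{-1}[1-c^*]-F^{-1}[c^*]}{2}\le e. \tag{2.5}
$$

(ii) The rule $\delta^*$ is Bayes with respect to a prior whose density is positive and constant on each cell.

(iii) Every rule $\delta$ with $\sup_\Omega R(\delta,\theta)\le c^*$ has the same risk function as $\delta^*$. Consequently, $\delta^*$ is globally minimax and admissible, and $c^*$ is the minimax risk.

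This contains every assertion of Theorem 2.1 of Kamberova and Mintz (1999).

*Proof.* **Step 1: The risk equation.** By (2.2), with $p=1-c^*$, equation (2.4) reads
$$
F(a_j+e)=p+F(a_{j-1}-e),\qquad 1\le j\le N. \tag{2.6}
$$
Let $T(s)=F(F^{-1}[s]-2e)$ on $[0,1]$, and $T(s)=T(1)$ for $s>1$. Then $T$ is continuous and nondecreasing, $T(0)=0$, and $T$ is strictly increasing on the part of $[0,1]$ where it is positive. For $p\in[0,1]$, define
$$
s_0=0,\qquad s_j=p+T(s_{j-1}). \tag{2.7}
$$
As a function of $p$, $s_N$ is continuous, equals $0$ at $p=0$, and is at least $1$ at $p=1$. Choose $p>0$ with $s_N=1$. Since $s_1=p$ and $s_{j+1}-s_j=T(s_j)-T(s_{j-1})$, we have $0<s_1\le\dots\le s_N=1$.

Put $c^*=1-p$, and $a_j=F^{-1}[s_j]-e$ for $1\le j<N$. The $a_j$ are nondecreasing, and they satisfy (2.6) because $F(a_j+e)=s_j$ and $F(a_j-e)=T(s_j)$. There are two possibilities.

- If $T(p)=0$, then $s_1=\dots=s_N=p$, so $p=1$ and $c^*=0$. Here $T(1)=0$ forces $\beta<\infty$, and each $a_j$ equals $\beta-e$.
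- If $T(p)>0$, the same difference formula gives $s_1<\dots<s_N=1$, so $c^*>0$. For $1\le j<N$ we have $F(a_j-e)>0$ and $F(a_j+e)<1$. Thus both points $a_j\pm e$ lie in $(\alpha,\beta)$.

In either case the $a_j$ are finite, and $\delta^*=\delta_a$ solves (2.4).

Suppose two solutions $(a,p)$ and $(a',p')$ of (2.6) had $p'<p$. Induction from $a_0'=a_0$ would give $F(a_j'+e)<F(a_j+e)$, and hence $a_j'<a_j$, for $j=1,\dots,N$. This is false at $j=N$, so $c^*$ is unique. If $c^*>0$, then $0<s_j<1$ for $1\le j<N$, and (2.6) determines $a_1,a_2,\dots$ in turn.

Finally, $F^{-1}[1-c^*]=a_1+e$, while $F(a_{N-1}-e)=c^*$ gives $F^{-1}[c^*]\ge a_{N-1}-e$. Since $a_1\le a_{N-1}$, (2.5) follows. This proves (i).

By Observation 2.2, $\sup_\Omega R(\delta^*,\theta)=c^*$. If $c^*=0$, then (ii) and (iii) are immediate, so assume from now on that $c^*>0$.

**Step 2: The two-point inequality.** Define positive weights $K_1,\dots,K_N$, with sum one, by
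$$
K_{j+1}=K_j\,\frac{f(a_j+e)}{f(a_j-e)}. \tag{2.8}
$$
Let $\delta$ be any rule. For a shift $\tau\in(0,2e)$, consider the grid $\theta_j=t_{j-1}+\tau\in I_j$, $1\le j\le N$, and put
$$
g_j^\pm=R^\pm(\delta,\theta_j)-R^\pm(\delta^*,\theta_j).
$$
By Observation 2.1, $g_1^-=g_N^+=0$.

Call $\tau$ *regular* if each set $\{\delta=\theta_j+e\}$ is Lebesgue-null. The level sets of $\delta$ are disjoint, so at most countably many have positive measure. Hence all but countably many shifts are regular.

Fix a regular $\tau$ and $j<N$, and let $x=\theta_j+e=\theta_{j+1}-e$. The event $\{\delta>x\}$ is an overestimate at $\theta_j$. Its complement is, up to a null set, the event $\{\delta<x\}$ of an underestimate at $\theta_{j+1}$. By (2.3), the same is true of $\delta^*$, with $\{\delta^*>x\}=(x+a_j,\infty)$. Writing $z=x+v$, we obtain
$$
K_jg_j^++K_{j+1}g_{j+1}^-=\int\big(\mathbf 1\{\delta(x+v)>x\}-\mathbf 1\{v>a_j\}\big)\big(K_jf(v+e)-K_{j+1}f(v-e)\big)\,dv\ \ge\ 0. \tag{2.9}
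$$
Indeed, both factors are nonnegative for $v<a_j$ and nonpositive for $v>a_j$. For the second factor this follows from (1.1) and (2.8).

**Step 3: Adding the inequalities.** Sum (2.9) over $j<N$ and use $g_1^-=g_N^+=0$. For every regular $\tau$ this gives
$$
\sum_{j=1}^N K_jR(\delta,\theta_j)\ \ge\ c^*. \tag{2.10}
$$
Average over $\tau\in(0,2e)$. The left side becomes the Bayes risk of $\delta$ for the prior with density $K_j/(2e)$ on $I_j$. The right side is the Bayes risk of $\delta^*$. This proves (ii).

**Step 4: Chaining the inequalities.** Suppose $\sup_\Omega R(\delta,\theta)\le c^*$. Then $g_j^-+g_j^+\le0$ for every $j$. Using this and (2.9) alternately, we find for every regular $\tau$ that
$$
0=K_1g_1^-\le-K_1g_1^+\le K_2g_2^-\le-K_2g_2^+\le\dots\le K_Ng_N^-\le-K_Ng_N^+=0. \tag{2.11}
$$
So every $g_j^\pm$ is zero. Thus $R^\pm(\delta,\cdot)=R^\pm(\delta^*,\cdot)$ off a countable subset of $\Omega$. By the one-sided continuity in Observation 2.1, and because $R^-(\cdot,-d)=R^+(\cdot,d)=0$, equality holds on all of $\Omega$.

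In particular, no rule has maximum risk below $c^*$, and no rule dominates $\delta^*$. This proves (iii). ∎

**Remark 2.1** The theorem remains true if only the *closed* support of $F$ is assumed convex, so that $f$ may have zeros inside it. In (2.8), replace the ratio by the supremum of $f(v+e)/f(v-e)$ over those $v>a_j$ at which it is not $0/0$. The supremum is positive because $F(a_j+e)<1$. It is finite by (1.1), because $F(a_j-e)>0$. The signs in (2.9) are unchanged.

**Example 2.1** Let $V$ be uniform on $[0,b]$, with $b>2e$. Then $T(s)=(s-2e/b)^+$ on $[0,1]$, and (2.7) gives
$$
a_j=e+\frac jN(b-2e),\qquad c^*=\Big(1-\frac1N\Big)\Big(1-\frac{2e}{b}\Big).
$$
The weights are equal, so the uniform prior is least favorable. This distribution is $2e$-MLR but not strictly so. Theorem 2.1 shows that $\delta^*$ is admissible nevertheless.

## 3 Uniqueness and Non-Integer Ratios

The following consequences of (2.9) are not needed for Theorem 2.1. The first shows what strictness adds.

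**Corollary 3.1** Under the conditions of Theorem 2.1, if $F$ is strictly $2e$-MLR, then every minimax rule equals $\delta^*$ almost everywhere.

*Proof.* A ratio that is strictly decreasing on $\mathbb R$ takes neither the value $0$ nor $\infty$. Hence $f>0$ everywhere, and $c^*>0$. If $\delta$ is minimax, (2.11) shows that the integral in (2.9) is zero for every regular shift. The integrand is nonnegative, and its second factor vanishes only at $v=a_j$. Therefore $\{\delta>x\}$ and $\{\delta^*>x\}$ differ by a null set for all but countably many $x\in\mathcal A$. Applying this to a countable dense set of such $x$ gives $\delta=\delta^*$ almost everywhere. ∎

**Corollary 3.2** Let $F$ be $2e$-MLR, let $d>e$ be arbitrary, and put $N=\lceil d/e\rceil$ and $t_j=-d+2je$. Let $\delta^*$ and $c^*$ be given by Theorem 2.1, translated to the interval $[t_0,t_N]$. Then $\min\{\delta^*,d-e\}$ is a minimax Bayes rule for $\mathbf P(F,d,L_e)$, and the minimax risk is $c^*$.

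*Proof.* Truncation does not increase the loss on $\Omega\subseteq[t_0,t_N]$, so the truncated rule has risk at most $c^*$ there. This settles the case $c^*=0$.

Suppose $c^*>0$. For $0<\tau<d-t_{N-1}$, the whole grid lies in $\Omega$. Averaging (2.10) over these shifts gives a prior on $\Omega$ under which every rule has Bayes risk at least $c^*$. Both assertions follow. ∎

We make no claim of admissibility when $d/e$ is not an integer.

## 4 Conclusions

For integer $d/e\ge2$ and a $2e$-MLR density with convex support, the minimax problem reduces to $N-1$ tests between neighboring points of a grid. This reduction shortens each part of the proof.

(a) The rule is found by the intermediate value theorem in one variable. The ordering of its parameters is automatic, and odd and even $d/e$ are treated together.

(b) The prior is the explicit product (2.8). The Bayes property is the sum of the inequalities (2.9), so there is no optimization over actions.

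(c) Minimaxity and admissibility both follow from the chain (2.11), with no appeal to uniqueness of a Bayes rule or to a complete-class theorem. This is why strictness can be dropped.

In the proof of Theorem 2.1, the $2e$-MLR condition serves only to fix the sign of the second factor in (2.9). When it fails, as for the Cauchy distribution, the best two-point tests need not be one-sided. The argument then does not apply, and the nonmonotone rules of Kamberova and Mintz (1999, Section 3) lie outside its scope.
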